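# A Gram–Schmidt Proof of the Error Bound for Nyström Kernel Mean Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

The Nyström estimator compresses an empirical kernel mean embedding by projecting it on the features of a few randomly chosen data points. Chatalic, Schreuder, Rudi and Rosasco bounded its error in terms of the effective dimension, using concentration inequalities for random operators and for random vectors in a Hilbert space. We give a short proof that needs neither. Its core is a variance computation for the Gram–Schmidt residuals of the landmarks, whose sizes are controlled by Bessel's inequality. One application of Markov's inequality and one of McDiarmid's inequality finish the argument. We recover the theorem with its explicit constants, and remove its conditions on the subsample size $m$ and its factor $\log m$.

## 1. Introduction

A kernel mean embedding summarizes a probability distribution by the average of a feature map. From $n$ observations it can be estimated at the rate $n^{-1/2}$, but the resulting estimate involves every observation. Chatalic et al. (2022) showed that most of them can often be discarded. Projecting on the span of $m$ uniformly sampled features adds an error of order $\sqrt{\mathcal N(1/m)}/m$ up to logarithms, where $\mathcal N$ is the effective dimension.

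Their proof first shows that the random span approximates the covariance operator in operator norm, and then deduces that it approximates the mean. The first step carries most of the difficulty and is imported from earlier work.

In this paper we work with the mean alone. Each landmark is used to estimate the part of the mean that the previous landmarks have missed. The errors of these estimates are uncorrelated, and their variances are bounded by the mean squared Gram–Schmidt residuals. Since the residuals are orthogonal, few of them can point along the leading eigenvectors of the covariance. This is where the effective dimension appears.

Section 2 states the theorem to be proved and reviews earlier work. Section 3 records the one property of the estimator that we need. Section 4 proves the key lemma and states our main result, and Section 5 applies it to the maximum mean discrepancy. The appendix completes the proofs.

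## 2. Mean embeddings estimation

Let $\rho$ be a probability distribution on a space $\mathcal X$, and let $\phi:\mathcal X\to\mathcal H$ be a feature map into a Hilbert space, with $\|\phi(x)\|\le K$ for all $x$. Given i.i.d. observations $X_1,\dots,X_n\sim\rho$, the mean embedding and its empirical version are

$$\mu:=\int\phi\,\mathrm d\rho,\qquad \hat\mu:=\frac1n\sum_{i=1}^n\phi(X_i).$$

**Effective dimension.** Write $C:=\int\phi(x)\otimes\phi(x)\,\mathrm d\rho(x)$ for the uncentered covariance and $\sigma_1\ge\sigma_2\ge\dots$ for its nonzero eigenvalues. For $\lambda>0$, set $C_\lambda:=C+\lambda I$ and

$$\mathcal N(\lambda):=\operatorname{tr}(CC_\lambda^{-1})=\sum_i\frac{\sigma_i}{\sigma_i+\lambda}.$$

**Landmarks.** Draw $\tilde X_1,\dots,\tilde X_m$ uniformly with replacement from the observations. Let $\mathcal H_m$ be the span of their features and $P_m$ the orthogonal projection on it. The Nyström estimator is $\hat\mu_m:=P_m\hat\mu$.

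### 2.1. Problem

Our goal is an elementary proof of the following statement. The constants are those given in Appendix C.2 of the original paper.

**Theorem 2.1 (Chatalic et al. 2022, Theorem 4.1).** *Let $\delta\in(0,1)$ and $4\le m\le n$, with $m\ge\max(67,12K^2\|C\|_{\mathcal L(\mathcal H)}^{-1})\log(m/\delta)$. With probability at least $1-\delta$,*

$$\|\mu-\hat\mu_m\|\le\frac{c_1}{\sqrt n}+\frac{c_2}{m}+\frac{c_3\sqrt{\log(m/\delta)}}{m}\sqrt{\mathcal N\!\left(\frac{12K^2\log(m/\delta)}{m}\right)},\tag{1}$$

*where $c_1=2K\sqrt{2\log(6/\delta)}$, $c_2=4\sqrt3K\log(12/\delta)$ and $c_3=12K\sqrt{3\log(12/\delta)}$.*

### 2.2. Related work

The original proof bounds $\|\hat\mu-\hat\mu_m\|$ by the product

$$\|(I-P_m)C_\lambda^{1/2}\|_{\mathcal L(\mathcal H)}\;\|C_\lambda^{-1/2}(\hat\mu-\tilde\mu_m)\|,$$

where $\tilde\mu_m$ is the average of the landmark features. It then needs four probabilistic estimates:

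1. Lemma 6 of Rudi et al. (2015) for the first factor, which rests on a Bernstein inequality for random operators;
2. a Bernstein inequality in Hilbert space for the second factor;
3. another Bernstein bound, comparing the empirical variance in the previous estimate with $\mathcal N(\lambda)$;
4. Pinelis' inequality for $\|\mu-\hat\mu\|$.

Chatalic et al. (2025) extend this analysis to leverage score sampling, and a similar factorization appears in the work of Kalinke et al. (2026) on Stein discrepancies. The quadrature bounds of Bach (2017) also rely on operator concentration. We know of no earlier proof of (1) that avoids it.

Other techniques have been applied to neighboring questions. Hayakawa et al. (2023) bound Nyström residuals through local Rademacher complexities. Hayakawa (2026) uses random convex hulls to obtain, with positive weights, an error of order $(\sum_{i>d}\sigma_i)^{1/2}+Kd/m$. That bound does not give (1), since its spectral tail lacks a factor $m^{-1/2}$. For ridge regression, Mourtada and Rosasco (2022) replace matrix concentration by an exchangeability argument in expectation, with an aim similar to ours.

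Each ingredient of our proof has precedents. Bounding a best approximation by the variance of a random one is Maurey's method (Pisier 1981). Applying it to the residual left by earlier samples is the idea behind adaptive sampling (Deshpande et al. 2006) and control functionals (Oates et al. 2017). Gram–Schmidt residuals are compared with a low-dimensional subspace in the analysis of greedy algorithms by DeVore et al. (2013), and with entropy numbers in that of greedy quadrature by Karvonen and Santin (2026). Those works bound products of residual norms, whereas we need the sum of their squares. Finally, keeping the best of several independent blocks is a standard way to raise confidence, used for kernel quadrature by Hayakawa (2026, Remark 7). Our contribution is to combine these ideas into Lemma 4.1 and a complete proof of (1).

## 3. The Nyström estimator

We use only the fact that an orthogonal projection is a best approximation. For every subspace $V\subseteq\mathcal H_m$,

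$$\|\mu-\hat\mu_m\|\le\|\mu-\hat\mu\|+\operatorname{dist}(\hat\mu,\mathcal H_m)\le\|\mu-\hat\mu\|+\operatorname{dist}(\hat\mu,V).\tag{2}$$

It is therefore enough that *some* group of landmarks has a span close to $\hat\mu$. The groups and the orthogonalization used below belong to the analysis only, and the estimator is unchanged.

## 4. Theoretical analysis

### 4.1. Setting and notations

As usual, $\mathcal H$ is real and separable and $\phi$ is measurable. Our only further hypothesis is that of Chatalic et al. (2022).

**Assumption 4.1.** *For some finite $K>0$, we have $\|\phi(x)\|\le K$ for all $x\in\mathcal X$.*

It gives $\sum_i\sigma_i\le K^2$, so only finitely many eigenvalues exceed any given $\lambda>0$. The function $\lambda\mapsto\lambda\mathcal N(\lambda)$ is nondecreasing, because each term $\lambda\sigma_i/(\sigma_i+\lambda)$ is. For an orthogonal projection $\Pi$ we write $\Pi^\perp:=I-\Pi$.

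### 4.2. Error decomposition

The following lemma controls the last term of (2) by splitting it along the Gram–Schmidt process.

**Lemma 4.1 (Distance from the mean to a random span).** *Let $Z_1,\dots,Z_t$ be i.i.d. random vectors in $\mathcal H$ with mean $\nu$ and $\|Z_j\|\le K$. For every fixed orthogonal projection $\Pi$ of finite rank $d\ge0$,*

$$\mathbf E\operatorname{dist}\big(\nu,\operatorname{span}\{Z_1,\dots,Z_t\}\big)^2\le\frac{2}{t^2}\Big(K^2d+t\,\mathbf E\|\Pi^\perp Z_1\|^2\Big).$$

*Proof of Lemma 4.1:* Let $Q_j$ be the orthogonal projection on $\{Z_1,\dots,Z_j\}^\perp$, with $Q_0=I$. The distance to be bounded is $\|Q_t\nu\|$. Define the Gram–Schmidt residuals and their deviations

$$r_j:=Q_{j-1}Z_j,\qquad D_j:=Q_{j-1}(\nu-Z_j)=\mathbf E[r_j\mid Z_1,\dots,Z_{j-1}]-r_j.$$

Each $D_j$ has mean zero given the past. Hence $\mathbf E\langle D_i,D_j\rangle=0$ for $i<j$, and $\mathbf E\|D_j\|^2\le\mathbf E\|r_j\|^2$ because a variance is at most a second moment. Since $Q_tQ_{j-1}=Q_t$ and $Q_tZ_j=0$, we also have $Q_tD_j=Q_t\nu$ for every $j\le t$. Therefore

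$$t^2\,\mathbf E\|Q_t\nu\|^2=\mathbf E\Big\|Q_t\sum_{j=1}^tD_j\Big\|^2\le\mathbf E\Big\|\sum_{j=1}^tD_j\Big\|^2\le\mathbf E\sum_{j=1}^t\|r_j\|^2.\tag{3}$$

Now let $u_j:=r_j/\|r_j\|$, with $u_j:=0$ if $r_j=0$. Then

$$\|r_j\|=\langle u_j,Z_j\rangle=\langle\Pi u_j,Z_j\rangle+\langle u_j,\Pi^\perp Z_j\rangle\le K\|\Pi u_j\|+\|\Pi^\perp Z_j\|.$$

The nonzero $u_j$ are orthonormal. If $e_1,\dots,e_d$ is an orthonormal basis of the range of $\Pi$, Bessel's inequality gives $\sum_j\|\Pi u_j\|^2=\sum_{i\le d}\sum_j\langle e_i,u_j\rangle^2\le d$. Squaring and summing, we obtain

$$\sum_{j=1}^t\|r_j\|^2\le2K^2d+2\sum_{j=1}^t\|\Pi^\perp Z_j\|^2.$$

Inserting this in (3) proves the lemma. □

### 4.3. Main result

We prove a slightly stronger form of Theorem 2.1.

**Theorem 4.1.** *Under Assumption 4.1, let $n,m\ge1$ and $\delta\in(0,1)$ be arbitrary, and set $L:=\log(6/\delta)$. With probability at least $1-\delta$ over the observations and the landmarks,*

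$$\|\mu-\hat\mu_m\|\le\frac{2K\sqrt{2L}}{\sqrt n}+\frac{5KL}{m}+\frac{7KL}{m}\sqrt{\mathcal N\!\left(\frac{2K^2L}{m}\right)}.\tag{4}$$

*For $m\ge2$, each term of (4) is at most the corresponding term of (1). In particular, Theorem 2.1 holds.*

The proof is in Appendix A. It cuts the landmarks into about $L$ blocks. By Lemma 4.1 and Markov's inequality, each block approximates $\hat\mu$ well with probability at least $2/3$, and by (2) one successful block suffices. The resulting bound is a real function of the observations with differences of order $K/n$, so it concentrates.

Thus Lemma 4.1 and Markov's inequality replace the first two estimates listed in Section 2.2, and one scalar inequality replaces the other two. In the original proof, the factor $\log m$ and the lower bound on $m$ serve to meet the hypotheses of those estimates, which is why they disappear here.

Removing $\log m$ also lowers the number of landmarks that guarantees the rate of the empirical estimator.

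**Corollary 4.1.** *In the setting of Theorem 4.1, let $n\ge3$ and suppose that one of the following holds, with $c,\beta>0$ and $\gamma\in(0,1]$:*

- *$\mathcal N(\lambda)\le c\lambda^{-\gamma}$ for all $\lambda>0$, and $m\ge Ln^{1/(2-\gamma)}$;*
- *$\mathcal N(\lambda)\le\log(1+c/\lambda)/\beta$ for all $\lambda>0$, and $m\ge L\sqrt{n\log n}$.*

*Then $\|\mu-\hat\mu_m\|\le(2K\sqrt{2L}+c')/\sqrt n$ with probability at least $1-\delta$, where $c'$ depends only on $K$, $c$, and $\gamma$ or $\beta$.*

For fixed $\delta$, these sizes are smaller than those of Chatalic et al. (2022, Corollary 4.1) by factors of order $\log n$ and $\sqrt{\log n}$ respectively.

## 5. Application: the maximum mean discrepancy

Consider two distributions with embeddings $\mu^{(1)},\mu^{(2)}$ and Nyström estimators $\hat\mu^{(1)}_{m_1},\hat\mu^{(2)}_{m_2}$. Let $\varepsilon_1,\varepsilon_2$ be the right-hand sides of (4) for their respective sample sizes, subsample sizes and effective dimensions. By the triangle inequality and a union bound, with probability at least $1-2\delta$,

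$$\Big|\,\|\mu^{(1)}-\mu^{(2)}\|-\|\hat\mu^{(1)}_{m_1}-\hat\mu^{(2)}_{m_2}\|\,\Big|\le\varepsilon_1+\varepsilon_2.$$

This is the deduction made by Chatalic et al. (2022, Section 5). It now applies to all subsample sizes.

## 6. Conclusion

The error bound for Nyström mean embeddings follows from two orthogonality properties of Gram–Schmidt residuals. They are uncorrelated after conditional centering, and they are orthogonal as vectors.

Our argument uses the bound $K$ on the features, as Theorem 2.1 does. It does not recover estimates that exploit a small value of $\sup_x\|C_\lambda^{-1/2}\phi(x)\|$, such as the auxiliary Lemma C.1 of Chatalic et al. (2022), nor the results for leverage score sampling. We leave open whether those admit equally short proofs.

## Structure of the Appendix

Appendix A derives Theorem 4.1 from Lemma 4.1, and Appendix B proves Corollary 4.1. Appendix C states McDiarmid's inequality.

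## A. Proof of the main result

### A.1. Proof of the bound (4)

The error never exceeds $2K$, so (4) is immediate if $m<L$. Assume $m\ge L$, and set

$$k:=\lfloor L\rfloor\ge1,\qquad t:=\lfloor m/k\rfloor\ge\frac{m}{2L},\qquad\lambda:=\frac{2K^2L}{m}\ge\frac{K^2}{t}.$$

Note that $\log(2/\delta)\le L-1\le k$.

Let $\Pi$ be the orthogonal projection on the eigenvectors of $C$ with eigenvalue larger than $\lambda$, and let $d$ be its rank. Define two functions of the observations,

$$\hat\tau:=\frac1n\sum_{i=1}^n\|\Pi^\perp\phi(X_i)\|^2,\qquad B:=\frac{\sqrt6}{t}\sqrt{K^2(d+1)+t\hat\tau}.$$

**The landmarks.** Condition on the observations. The landmark features are then i.i.d. with mean $\hat\mu$, and $\|\Pi^\perp\phi(\tilde X_j)\|^2$ has mean $\hat\tau$. Form $k$ disjoint blocks of $t$ landmarks.

By Lemma 4.1, the squared distance from $\hat\mu$ to the span of a block has expectation at most $B^2/3$. By Markov's inequality, the distance exceeds $B$ with probability at most $1/3$. The blocks are independent, so this happens for all of them with probability at most $3^{-k}\le\delta/2$. Using (2) and averaging over the observations, we get, with probability at least $1-\delta/2$,

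$$\|\mu-\hat\mu_m\|\le F:=\|\mu-\hat\mu\|+B.\tag{5}$$

**The observations.** Replacing one observation changes $\|\mu-\hat\mu\|$ by at most $2K/n$, and $\hat\tau$ by at most $K^2/n$. The square root is $1/(2K)$-Lipschitz on $[K^2,\infty)$, so $B$ changes by at most $\sqrt6K/(2n)$. Hence $F$ changes by at most $(2+\sqrt6/2)K/n\le\sqrt{14}\,K/n$.

By independence, $\mathbf E\|\mu-\hat\mu\|^2\le K^2/n$, so $\mathbf EF\le K/\sqrt n+\mathbf EB$. McDiarmid's inequality (Lemma C.1) now gives, with probability at least $1-\delta/2$,

$$F\le\frac{K}{\sqrt n}\Big(1+\sqrt{7(L-1)}\Big)+\mathbf EB\le\frac{K\sqrt{8L}}{\sqrt n}+\mathbf EB.\tag{6}$$

The last step is the Cauchy–Schwarz inequality for the vectors $(1,\sqrt7)$ and $(1,\sqrt{L-1})$.

**The effective dimension.** We have $\mathbf E\hat\tau=\operatorname{tr}(\Pi^\perp C)=\sum_{\sigma_i\le\lambda}\sigma_i$, and thus

$$d+\frac{\mathbf E\hat\tau}{\lambda}=\sum_i\frac{\sigma_i}{\max(\sigma_i,\lambda)}\le2\mathcal N(\lambda).$$

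Since $1/t\le\lambda/K^2$,

$$\mathbf EB^2=\frac{6K^2(d+1)}{t^2}+\frac{6\,\mathbf E\hat\tau}{t}\le\frac{6\lambda^2}{K^2}\Big(1+d+\frac{\mathbf E\hat\tau}{\lambda}\Big)\le\frac{K^2L^2}{m^2}\big(24+48\,\mathcal N(\lambda)\big).$$

Therefore $\mathbf EB\le\frac{KL}{m}\big(5+7\sqrt{\mathcal N(\lambda)}\big)$. A union bound over (5) and (6) proves (4). □

### A.2. Comparison with the bound (1)

The first terms of (4) and (1) are equal. For the second terms, $5KL\le c_2$.

For the third terms, let $\lambda':=12K^2\log(m/\delta)/m$. When $m\ge2$ we have $6/\delta\le(m/\delta)^6$, so $\lambda\le\lambda'$. The monotonicity of $\lambda\mathcal N(\lambda)$ then compares their squares:

$$\frac{49K^2L^2}{m^2}\mathcal N(\lambda)=\frac{49L}{2m}\,\lambda\mathcal N(\lambda)\le\frac{36\log(12/\delta)}{m}\,\lambda'\mathcal N(\lambda')=\frac{c_3^2\log(m/\delta)}{m^2}\,\mathcal N(\lambda').$$

This completes the proofs of Theorems 4.1 and 2.1. □

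## B. Proof of Corollary 4.1

With $s=m/L$, the last two terms of (4) add up to

$$g(s):=\frac{5K}{s}+\frac{7K}{s}\sqrt{\mathcal N(2K^2/s)}.$$

This function is nonincreasing, again by the monotonicity of $\lambda\mathcal N(\lambda)$. It suffices to evaluate it at the smallest allowed value of $s$, which lies in $[\sqrt n,n]$ in both cases. The first term of $g$ is then at most $5K/\sqrt n$.

**Polynomial case.** For $s=n^{1/(2-\gamma)}$, the second term is at most

$$7K\sqrt c\,(2K^2)^{-\gamma/2}s^{\gamma/2-1}=7K\sqrt c\,(2K^2)^{-\gamma/2}n^{-1/2}.$$

**Logarithmic case.** For $s=\sqrt{n\log n}$, the second term is at most

$$\frac{7K}{\sqrt{\beta n}}\sqrt{\frac{\log\big(1+cn/(2K^2)\big)}{\log n}},$$

and the last factor is bounded over $n\ge3$. □

## C. Concentration inequality

Apart from Markov's inequality, the only tail bound we use is the following classical one for real random variables.

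**Lemma C.1 (McDiarmid 1989).** *Let $X_1,\dots,X_n$ be independent, and let $F$ be a measurable real function of them that changes by at most $a$ whenever a single argument is replaced. For every $\eta\in(0,1)$, with probability at least $1-\eta$,*

$$F\le\mathbf EF+a\sqrt{\frac{n\log(1/\eta)}{2}}.$$
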